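# Last-Iterate Convergence of Actor–Critic Self-Play in Dynamic Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted stochastic games in which symmetric firms with independent private costs meet every period in a first-price auction, or in Bertrand competition with inelastic demand, and the winning price moves a public state. The state space is any compact metric space and the transition is any weakly continuous kernel. We prove that such a game has exactly one symmetric public equilibrium with continuous continuation values, and that actor–critic self-play converges to it in the last iterate at every discount factor $\delta<1$. The actor follows the payoff gradient in the type thresholds of the common policy, the critic follows the expected temporal-difference error, and the critic's relative speed $\gamma$ satisfies $\delta(1+2\gamma)<1$. Convergence is exponential from every continuous critic and every monotone policy whose cumulative markup is bounded and continuous in the state. The rate does not depend on the number of firms, the state space or the transition. The proof shows that the cumulative markup solves a Hamilton–Jacobi equation whose Hamiltonian is the value of winning, which makes the Shapley operator of this general-sum game a monotone contraction. When the state is only a memory of past prices, the limit is the static equilibrium, so these learners do not collude. With a critic whose speed vanishes slowly, this conclusion extends to rank-based allocation rules and to memory that depends symmetrically on all prices. A discrete-time algorithm converges geometrically up to an error proportional to its step.

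## 1 Introduction

A price affects more than the current sale. It changes the buyer's remaining budget, future demand and input costs, and it is remembered by the algorithms of rivals. A forward-looking learner accounts for these effects through a *critic*, an estimate of the value of each state, and lets an *actor* improve the pricing policy against that estimate. Where such learning leads is the question behind both the computation of equilibria in dynamic auctions (Pieroth et al., 2023) and the debate on algorithmic collusion (Calvano et al., 2020).

For one-shot auctions and pricing games, Bichler, Hierhager and Höhener (2026) prove that gradient self-play converges globally, using a comparison principle in place of the Minty condition. In a dynamic game the actor and the critic feed back on each other, and much less is known. The standard global guarantees concern zero-sum and potential Markov games (Wei et al., 2021; Leonardos et al., 2022). Stationary equilibria of general-sum games are hard to compute (Daskalakis et al., 2023), and in finite repeated games gradient learners can converge locally to a folk-theorem set of outcomes (Ashkenazi-Golan et al., 2024).

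We prove global convergence for a class of general-sum stochastic games that we call *dynamic pricing games*. The stage game is a symmetric first-price auction with independent private costs, and the next state depends on the current state and the winning price. Apart from continuity, the transition is unrestricted.

**A motivating example: procurement under a budget.** Two firms bid for a contract of size $s\in[\frac12,1]$. Their unit costs $c$ are independent and uniform on $[0,1]$. The lower bid $z$ wins and is paid, and the next contract has size $1-z/2$. If the firms value the next state at $V$, then winning at the price $z$ is worth
$$\Theta(z)=z+\delta V(1-z/2)$$
before costs. Write the type as $x=-\log(1-c)$ and the cost as $\mu=sc$. Gradient ascent on the distribution function of the price moves the common price function $\beta$ according to
$$\beta_t=\partial_x\Theta(\beta)-(\beta-\mu),$$
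where subscripts denote partial derivatives. This equation contains the derivative of $V$, and it gives no apparent order between the prices induced by two ordered critics.

Now consider the cumulative markup $\eta$, defined by $\eta_x=\beta-\mu$. Integrating once gives
$$\eta_t=\Theta(\mu+\eta_x)-\eta. \tag{1}$$
The derivative of $V$ has disappeared. A larger $\Theta$ produces a larger $\eta$, and the term $-\eta$ erases the initial condition. An integration by parts also shows that the critic's target is determined by $\eta(0)$ up to a total time derivative. These two facts close the feedback loop.

**Results.** We prove four theorems.

1. *Convergence.* The actor–critic dynamics has a unique rest point. It has a unique solution from every continuous critic and every monotone policy whose cumulative markup is bounded and continuous in the state. If the critic's relative speed $\gamma$ satisfies $\delta(1+2\gamma)<1$, the solution converges exponentially. States may be updated at unequal rates, provided these are bounded away from zero (Theorem 1).
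2. *Equilibrium.* The rest point is a Markov perfect equilibrium. It is the only symmetric public equilibrium with continuous continuation values, and with finitely many states it is the only symmetric public equilibrium (Theorem 2).
3. *No collusion.* If the state does not affect costs, the limit is the static equilibrium. This covers recurrent memory and the entire history of winning prices (Corollary 1). With a slowly vanishing critic speed, the same limit is reached under rank-based allocation rules and under any continuous symmetric monitoring of all prices (Theorem 3).
4. *Computation.* Under the same condition on $\gamma\le1$, a discrete-time algorithm converges geometrically, up to errors proportional to its step and to the uniform error in the continuation values (Theorem 4).

**Method: comparison for the cumulative markup.** Bichler, Hierhager and Höhener (2026) compare strategies type by type. We compare their primitives. Equation (1) has a comparison principle for every continuous $\Theta$, monotone or not. Its viscosity inequalities at kinks and at the lowest type turn out to be the incentive constraints against prices that no type uses. Stationary solutions are therefore exactly the equilibria of the stage game.

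**Scope: symmetric self-play.** All firms share one policy and one critic, and updates use expected payoffs. The state does not record who won. This restriction has economic content, since firms that condition on the identities of past winners can collude (Skrzypacz and Hopenhayn, 2004). Our actor moves type thresholds, whereas the actor of Bichler, Hierhager and Höhener moves the price of each type. Section 2.4 explains why the dynamic problem calls for this change.

**Related work.** Gradient ascent on thresholds and bid distributions is due to Kumar et al. (2024). They study bidders with myopic objectives and use a potential function to turn Myerson's (1981) payment identity into a guarantee for learning. The proof of Theorem 3 uses the same idea. The link between conservation laws and evolution on the cone of monotone functions is developed by Brenier (2009). Our analytic tools are viscosity solutions (Crandall et al., 1984), state constraints (Soner, 1986) and Hopf's formula (Bardi and Evans, 1984).

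Shapley (1953) proved that the value operator of a zero-sum stochastic game is a contraction. Leslie et al. (2020) and Wei et al. (2021) combine that property with a slow critic. For general-sum games, Giannou et al. (2022) give local convergence results. Auctions in which all bidders benefit linearly from the price are studied by Engelbrecht-Wiggans (1994), and dynamic procurement games by Jofre-Bonet and Pesendorfer (2003).

Athey et al. (2004) show that symmetric collusion with private costs favors rigid prices, because sorting carries an informational cost. This is the economic force behind Section 5. The induction on the oldest remembered signal in Corollary 1 follows the equilibrium argument of Bhaskar et al. (2013). Nisan and Zerah (2026) rule out collusion for a different class of learners, defined by avoiding dominated play. Bichler, Hierhager, Köck and Pieroth (2026) report experiments in which policy-gradient learners approach static Bertrand prices.

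To our knowledge, the contraction property for price-driven states and the global convergence of the coupled dynamics are new.

## 2 Dynamic pricing games

This section defines the games, derives the payoff field, introduces the dynamics, and describes two obstructions to the static method.

### 2.1 The game

There are $n\ge2$ risk-neutral firms with discount factor $\delta\in[0,1)$, and a compact metric space $S$ of states. In each period the firms observe the state $s$. Each firm privately draws a rank $u$, uniform on $[0,1]$ and independent across firms and periods. Its *type* is
$$x=-(n-1)\log(1-u),$$
and its cost is $\mu(s,x)$. The firms post prices in $[0,1]$. The lowest price $z$ wins, ties are broken uniformly, and the winner earns $z-\mu(s,x)$. The next state is drawn from $P(\cdot\mid s,z)$. Prices below cost are allowed.

**Assumption 1.**

- (A1) The cost $\mu:S\times[0,\infty]\to[0,1]$ is continuous, and it is strictly increasing in $x$.
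- (A2) The map $(s,z)\mapsto P(\cdot\mid s,z)$ is weakly continuous.

Reading $z$ as total revenue covers Bertrand competition with an inelastic market size that depends on the state. Reflecting prices and costs covers selling auctions. The state may describe a budget, an inventory or an input price. It may also contain the last $k$ winning prices, their entire history in $[0,1]^{\mathbb N}$, or the hidden state of a recurrent network.

In our coordinates the lowest rival type has density $e^{-x}$. The winner's type has density $\kappa e^{-\kappa x}$, where $\kappa=n/(n-1)$. We write
$$\langle f\rangle=\int_0^\infty f(x)\,\kappa e^{-\kappa x}\,dx,\qquad M(s,x)=\int_0^x\mu(s,y)\,dy,$$
and $\|\cdot\|$ is the uniform norm over all arguments other than time.

### 2.2 The payoff field

A critic $V\in C(S)$ defines the *continuation value* and the *value of winning*,
$$\phi_V(s,z)=\delta\int V(s')\,P(ds'\mid s,z),\qquad \Theta_V(s,z)=z+\phi_V(s,z).$$
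Both are continuous, and $\|\Theta_V-\Theta_{V'}\|\le\delta\|V-V'\|$.

Fix a state and omit it from the notation. In the *stage game* with continuation value $\phi$, type $x$ earns
$$q(z,x)=(z-\mu(x))W(z)+\mathbb E\,\phi(\min\{z,Z\}),$$
where $W(z)$ is the probability of winning and $Z$ is the lowest rival price. Suppose the rivals use a strictly increasing $\beta$. Its *threshold function* is $\chi(z)=\sup\{x:\beta(x)<z\}$, with $\sup\emptyset=0$, and
$$q(z,x)=e^{-\chi(z)}\bigl(\Theta(z)-\mu(x)\bigr)+\int_0^{\chi(z)}\phi(\beta(y))e^{-y}\,dy. \tag{2}$$
For smooth data, the marginal payoff of the type that posts $z$ is
$$q_z(z,\chi(z))=e^{-\chi(z)}\Bigl(\Theta'(z)-\bigl(z-\mu(\chi(z))\bigr)\chi'(z)\Bigr). \tag{3}$$
When $\phi$ is constant, this is the Möbius field of the first-price auction in Bichler, Hierhager and Höhener (2026).

### 2.3 Learning dynamics

Raising a firm's own threshold at $z$ moves types from prices just above $z$ to prices just below it. The first variation of its ex ante stage payoff in a direction $\zeta$ is therefore $-\int q_z\,f(\chi)\,\zeta\,dz$, where $f$ is the density of its type. We use the metric $\int f(\chi)e^{-\chi}\zeta^2\,dz$. For two firms this is the ordinary $L^2$ metric on the distribution function of the price. Gradient ascent reads $\chi_t=-e^{\chi}q_z$. Since $\beta_t=-\beta_x\chi_t$, it is equivalent to
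$$\beta_t=\partial_x\Theta(\beta)-(\beta-\mu).$$

Let $\mathcal X_s$ be the set of bounded functions $\eta$ on $[0,\infty)$ for which $\Psi=\eta+M(s,\cdot)$ is convex, weakly increasing and $1$-Lipschitz. We call $\eta$ a *markup potential*. Its price function $\beta=\mu+\eta_x$ is the right derivative of $\Psi$. A policy is *admissible* if it is given by a map $s\mapsto\eta(s,\cdot)\in\mathcal X_s$ that is continuous in the uniform norm.

Admissible price functions may pool types and may jump. If the cost densities are bounded away from zero, every jointly continuous policy that is weakly increasing in $x$ and satisfies $\mu\le\beta\le\mu(s,\infty)$ is admissible, by dominated convergence.

The *actor–critic dynamics* is, at every state,
$$\begin{aligned}
\eta_t&=\lambda\bigl(\Theta_V(\mu+\eta_x)-\eta\bigr),\\
V_t&=\gamma\lambda\Bigl(\tfrac1n\langle\beta-\mu\rangle+\langle\phi_V(\beta)\rangle-V\Bigr).
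\end{aligned}\tag{AC}$$
The first line is the gradient flow above, integrated in $x$. The constant of integration affects neither $\beta$ nor $V$. The second line is the expected temporal-difference update: for strictly increasing $\beta$, its target is a firm's current profit plus the discounted value of the next state.

The constant $\gamma>0$ is the relative speed of the critic. The function $\lambda(t,s)$ is the rate at which state $s$ is updated. It is any given continuous function with $\lambda\ge\lambda_->0$.

### 2.4 Two obstructions

The first obstruction is that $\Theta$ need not be increasing. Suppose $\Theta'(z_0)<0$. By (3), every type with cost at most $z_0$ has a negative marginal payoff at $z_0$, whatever the positive slope of the strategy. A smooth typewise gradient flow cannot carry such a type upward across $z_0$, however attractive higher prices are. Moving a threshold does carry types across a gap in the support of prices.

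The second obstruction is that (3) depends on $\Theta'$. The uniform error of the critic does not control this derivative, which need not even exist. The potential removes this difficulty, because (AC) involves only the values of $\Theta$.

## 3 Global convergence

This section defines solutions of (AC) and states the main theorem. We extend $\Theta$ to all real prices by its values at $0$ and $1$.

**Definition 3.1 (Solution).** Let $H$ be bounded and uniformly continuous on $[0,T]\times[0,\infty)\times\mathbb R$, and consider
$$\eta_t+\eta=H(t,x,\eta_x). \tag{4}$$
A bounded Lipschitz function $\eta$ on $[0,T]\times[0,\infty)$ is a *subsolution* if $\psi_t+\eta\le H(t,x,\psi_x)$ whenever $\psi$ is $C^1$ and $\eta-\psi$ has a local maximum at a point with $0<t<T$ and $x>0$. It is a *supersolution* if the reverse inequality holds at local minima with $0<t<T$ and $x\ge0$. It *solves* (4) if it is both.

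A pair $(\eta,V)$ is a *solution of* (AC) if the following hold.

- The policy is admissible at all times, and $V$ is continuous and locally Lipschitz in $t$.
- At each state, in the clock $\int_0^t\lambda$, the potential solves (4) with $H=\Theta_V(s,\mu(s,x)+p)$ on every finite horizon.
- At each state, the critic equation holds for almost every $t$.

A *rest point* is a solution that does not depend on time.

**Theorem 1 (Global last-iterate convergence).** *Under Assumption 1, (AC) has a unique rest point $(\eta^*,V^*)$, with price function $\beta^*$. It does not depend on $\gamma$ or $\lambda$.*

*(i) Solution. From every admissible policy and every $V_0\in C(S)$ there is exactly one solution. At each state, its price function is strictly increasing for almost every $t$.*

*(ii) Lyapunov functional. Suppose that $g=1-\delta(1+2\gamma)>0$. Put $\theta=1+\gamma+g/2$ and $\rho=\gamma g/(2\theta)$, and let*
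$$\mathcal E=\max\Bigl\{\|\eta-\eta^*\|,\ \tfrac1\theta\bigl\|V-V^*-\gamma\langle\eta-\eta^*\rangle\bigr\|\Bigr\}.$$
*Then*
$$\mathcal E(t)\le e^{-\rho\lambda_-(t-t_0)}\,\mathcal E(t_0)\qquad(t\ge t_0\ge0).$$
*For $\gamma=(1-\delta)/4$ we have $\rho\ge(1-\delta)^2/28$.*

*(iii) Values and prices. In the setting of (ii),*
$$\|V-V^*\|\le(\theta+\gamma)\,\mathcal E,\qquad \sup_s\,\langle|\beta-\beta^*|\rangle\le8\sqrt{\mathcal E}.$$

The actor and the critic run at a fixed ratio of speeds, so no limit of separated time scales is taken. No modulus of continuity of the transition or of the initial policy enters the bounds. By (i), ties are confined to a null set of times, so the critic's target is the true expected payoff along the path.

**Proof outline.** Appendix A proves the theorem. The comparison principle (Lemma A.1) bounds the error of $\eta$ by a moving average of $\delta\|V-V^*\|$. Lemma A.5 shows that $Y=V-\gamma\langle\eta\rangle$ satisfies the linear equation
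$$Y_t=\gamma\lambda\bigl(\eta|_{x=0}-\langle\mu\rangle-\gamma\langle\eta\rangle-Y\bigr). \tag{5}$$
An error in $\eta$ thus returns to $V$ with gain at most $1+2\gamma$, and an error in $V$ returns to $\eta$ with gain at most $\delta$. The condition $g>0$ says that the product of the two gains is below one.

## 4 The limit is the equilibrium

This section identifies the rest point. A *public history* is a finite sequence of states. A *symmetric public equilibrium* is a common measurable rule, possibly mixed, that maps the public history and the current type to a price and forms a Nash equilibrium after every public history.

Let $U(\mathbf h)$ be a firm's value after a history $\mathbf h$ that ends in $s$. We call the equilibrium *continuous* if, for every $\mathbf h$, the continuation value
$$\phi_{\mathbf h}(z)=\delta\int U(\mathbf h,s')\,P(ds'\mid s,z)$$
is continuous in $z$. This is automatic when $P(\cdot\mid s,z)$ is continuous in $z$ in total variation, and in particular when $S$ is finite.

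**Theorem 2 (Equilibrium).** *Let Assumption 1 hold.*

*(a) For every $V\in C(S)$ and every state, the stage game has a unique symmetric equilibrium, up to null sets of types. Let $\mathcal TV(s)$ be its ex ante payoff. Then $\mathcal T$ maps $C(S)$ to itself, preserves order, and is a $\delta$-contraction with fixed point $V^*$.*

*(b) The policy $\beta^*$ is strictly increasing in the type and is a Markov perfect equilibrium with value $V^*$. Every continuous symmetric public equilibrium prescribes $\beta^*$, after every history and for almost every type.*

*(c) Along every solution in Theorem 1(ii), the largest ex ante gain from deviating from the current policy in the dynamic game tends to zero, uniformly in the initial state.*

**Proof idea.** Appendix B proves the theorem. In a stage equilibrium, the envelope formula shows that $\Theta(\beta(x))$ is a primitive of the markup. The remaining incentive constraints say that no price inside a jump of $\beta$, or below $\beta(0)$, has a larger value of winning. These are the stationary conditions of Definition 3.1. The equilibrium payoff is $\eta(0)-\langle\mu\rangle$, so comparison gives (a).

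**Example 4.1 (Procurement under a budget).** In the example of the introduction, try a critic with constant slope $b$. Then $\Theta$ has slope $a=1-\delta b/2$. For $a>0$ the stage equilibrium is
$$\beta=s\,\frac{a+c}{1+a},$$
and its payoff has slope $a^2/(1+a)-\frac13$ in $s$. Hence $\beta^*$ is given by this formula, with $a$ the root in $(0,1]$ of
$$a=1-\frac\delta2\Bigl(\frac{a^2}{1+a}-\frac13\Bigr).$$
Patient firms bid less than myopic ones in order to preserve the buyer's budget. Theorem 1 shows that learning finds this policy from every admissible start, affine or not.

## 5 Memory and collusion

In this section costs do not depend on the state, which serves only as memory. The static equilibrium is
$$\beta^N(x)=\int_0^\infty\mu(x+y)e^{-y}\,dy.$$
We write $V^N$ for its ex ante profit divided by $1-\delta$.

**Corollary 1 (Memory of winning prices).** *Let Assumption 1 hold, with $\mu$ independent of $s$.*

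*(a) The rest point has $\beta^*=\beta^N$ and $V^*=V^N$ at every state. If $\delta(1+2\gamma)<1$, every solution converges to it at the rate of Theorem 1.*

*(b) Suppose that the state lists the last $k$ signals, that the law of each signal depends only on that period's winning price, and that $\lambda\equiv1$. Then, for every $\gamma>0$ and $0<r<\min\{1,\gamma\}$, every solution satisfies*
$$\sup_s\,\langle|\beta-\beta^N|\rangle=O(e^{-rt/2}).$$

The corollary applies to games that do have collusive equilibria.

**Example 5.1 (Trigger strategies).** Take two firms with uniform costs, and let $s\in[0,1]$ be the last winning price. Following Athey et al. (2004), let all types charge $1$ if $s=1$ and use $\beta^N$ otherwise. The profits per period are $\frac14$ and $\frac16$, and undercutting gains at most $\frac12$ today. This is therefore an equilibrium for $\delta\ge\frac67$, which shows that continuity cannot be dropped from Theorem 2(b).

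The admissible policies $s^m+(1-s^m)\beta^N$, with critics $(\frac16+\frac{s^m}{12})/(1-\delta)$, converge pointwise to this equilibrium as $m\to\infty$. Their values of $\mathcal E(0)$ are bounded in $m$. Under the condition of Theorem 1(ii), the time needed to approach competitive prices is thus bounded, however steep the trigger.

**General monitoring.** We now let the memory depend on all prices and allow several winners. The firm with the $j$th lowest price sells $w_j$ units at its own price, where $1=w_1\ge\dots\ge w_n=0$. This includes pay-as-bid and generalized first-price auctions.

Let $Q(u)$ be the expected quantity of rank $u$, and redefine the type as $x=-\log Q(u)$. The cost $\mu(x)$ satisfies (A1), and the formula for $\beta^N$ is unchanged. The transition is any weakly continuous kernel that depends on the state and, symmetrically, on the $n$ prices.

Let $\Phi(t,s,z)$ be the expectation of $\delta V(t,s')$ when a firm posts $z$ and its rivals follow $\beta(t,s,\cdot)$. The flow $\chi_t=-e^\chi q_z$ and the critic, with $\lambda\equiv1$, become
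$$\begin{aligned}
\beta_t&=\beta_x-(\beta-\mu)+e^x\partial_x\Phi(\beta),\\
V_t&=\gamma(t)\bigl(\mathbb E[e^{-x}(\beta-\mu)+\Phi(\beta)]-V\bigr),
\end{aligned}\tag{6}$$
where the expectation is over the firm's own type.

A *trajectory* is a measurable pair $(\beta,V)$ with the following properties. The prices lie in $[0,1]$, increase weakly in $x$, and are continuous in $t$ in $L^1_{\rm loc}$. The critic is bounded on bounded time intervals and absolutely continuous in $t$. At each state, the first equation holds in distributions and the second almost everywhere.

**Theorem 3 (No collusion under symmetric monitoring).** *In this model, let $\gamma(t)>0$ be $C^1$ and decrease to zero, with $\int_0^\infty\gamma=\infty$. For every $\delta<1$, every trajectory of (6) satisfies*
$$V(t,s)\to V^N,\qquad \beta(t,s,x)\to\beta^N(x)\quad(x>0),$$
*uniformly in $s$. If $S$ is finite, a trajectory exists from every weakly increasing initial policy and every initial critic.*

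We do not claim that trajectories of (6) are unique, or that they exist for every infinite $S$.

**Proof idea.** Appendix C proves both results. In a sorting equilibrium, a firm earns its static information rent plus the payoff of the highest type, which never sells and receives only a continuation value. Along the flow this identity holds up to the time derivative of a bounded quantity. A slow critic averages that derivative out, and what remains is a $\delta$-contraction toward $V^N$.

## 6 Learning in discrete time

This section gives an algorithm for the games of Section 2. For a convex, weakly increasing, $1$-Lipschitz function $\Psi$ and a continuous $\Theta$, define
$$\Lambda(z)=\sup_{x\ge0}\{zx-\Psi(x)\},\qquad \mathcal P_\Theta\Psi(x)=\max_{0\le z\le1}\{zx-\Lambda(z)+\Theta(z)\}. \tag{7}$$
Where it is finite, $\Lambda$ is a primitive of the threshold function. Thus $\mathcal P_{h\Theta}$ takes the gradient step $\chi\mapsto\chi-h\Theta'$ and irons the result to restore monotonicity. The remaining part of the gradient moves each price toward its cost.

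**Algorithm 1 (Actor–critic with ironing).** The inputs are a step $h>0$, an admissible $\eta^0$ and $V^0\in C(S)$. Put $\alpha=h/(1+h)$. In round $k$, at every state:

1. Form the estimate $\Theta^k=\Theta_{V^k}+\xi^k$, where the error $\xi^k$ is continuous in $(s,z)$.
2. Put $\Psi^k=\eta^k+M$ and $R^k=(\mathcal P_{h\Theta^k}\Psi^k-\Psi^k)/h$.
3. Set $\eta^{k+1}=\eta^k+\alpha(R^k-\eta^k)$.
4. Set $V^{k+1}=V^k+\gamma\alpha\bigl(\frac1n\langle\beta^k-\mu\rangle+\langle R^k-\beta^k\rangle-V^k\bigr)$.

By Lemma A.2, $R^k(x)$ lies between the values of winning of type $x$ before and after the ironing step. It takes the place of $\Theta_V(\beta)$ in (AC).

**Theorem 4 (Discrete-time learning).** *Let Assumption 1 hold, let $\gamma\le1$ and $g>0$, and let $\|\xi^k\|\le\xi$. For every $h>0$ the iterates are admissible, and the functional of Theorem 1 satisfies*
$$\mathcal E_k\le(1-\alpha\rho)^k\,\mathcal E_0+\frac{2\xi}{g}+\frac{4h}{(1-\delta)^2}.$$

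The step needs no stability restriction, and only the values of $\Theta$ have to be estimated. With $\gamma=(1-\delta)/4$ and $\xi=0$, accuracy $\varepsilon\le1$ takes
$$O\bigl((1-\delta)^{-4}\varepsilon^{-1}\log(2+\mathcal E_0/\varepsilon)\bigr)$$
rounds, whatever the number of firms and states. Appendix D proves the theorem.

## 7 Conclusion

When the winning price drives the state, the cumulative markup is ordered by the continuation value. This gives dynamic first-price competition the contraction property familiar from zero-sum stochastic games. It yields a unique continuous symmetric equilibrium and global convergence of threshold actor–critic self-play.

Three questions remain open. We do not know how far the condition $\delta(1+2\gamma)<1$ can be relaxed outside the bounded-recall case. Elastic demand and states that record the winner's identity destroy the integrated form (1). Finally, firms with separate policies and critics lead to a system of equations to which our comparison principle does not apply.

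## Appendix A. Proof of Theorem 1

The five lemmas concern a single state, which we omit from the notation. We write $\partial\Psi(x)$ for the set of slopes in $[0,1]$ of supporting lines of $\Psi$ at $x$. Thus $\partial\Psi(x)=[\beta(x-),\beta(x)]$, with the convention $\beta(0-)=0$.

**Lemma A.1 (Comparison).** *Let $\eta_1$ be a subsolution of (4) for $H_1$ and $\eta_2$ a supersolution for $H_2$. Suppose that $H_1\le H_2+d(t)$ with $d$ continuous, and that $\eta_1\le\eta_2+a$ at $t=0$. Then*
$$\eta_1(t,x)-\eta_2(t,x)\le e^{-t}a+\int_0^te^{-(t-\tau)}d(\tau)\,d\tau.$$

*Proof. Idea.* We double the variables and shift the contact point of the subsolution into the interior, as in Soner (1986).

Subtracting the right-hand side from $\eta_1$ reduces the claim to $a=d=0$ and $H_1=H_2=H$. If the claim fails, there are $t_0<T$, $x_0\ge0$ and $\sigma>0$ with
$$m=(\eta_1-\eta_2)(t_0,x_0)-\frac\sigma{T-t_0}>0.$$
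For small $\iota>0$, maximize
$$\eta_1(t,x)-\eta_2(t',x')-\frac\sigma{T-t}-\iota x'-\frac{(t-t')^2+(x-x'-\iota)^2}{\iota^2}.$$
The maximum is attained because both functions are bounded. Evaluating at $(t_0,x_0+\iota,t_0,x_0)$ shows that it is at least $m/2$.

Compare a maximizer with the points obtained by setting $x=x'+\iota$ or $t'=t$. Lipschitz continuity gives $|x-x'-\iota|+|t-t'|=O(\iota^2)$, so $x>0$. The term with $\sigma$ keeps $t$ and $t'$ away from $T$. Since $\eta_1(t,x)-\eta_2(t',x')\ge m/2$, the initial ordering and Lipschitz continuity keep them away from $0$.

Both viscosity inequalities therefore apply. With $p=2(x-x'-\iota)/\iota^2$, their difference gives
$$\frac m2\le\eta_1(t,x)-\eta_2(t',x')\le H(t,x,p)-H(t',x',p-\iota).$$
The right-hand side tends to zero with $\iota$ by uniform continuity, a contradiction. ∎

**Lemma A.2 (Ironing step).** *The operator (7) has the following properties.*

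*(a) The function $\mathcal P_\Theta\Psi$ is convex, weakly increasing and $1$-Lipschitz. Moreover $\mathcal P_0\Psi=\Psi$ and*
$$\|\mathcal P_{\Theta_1}\Psi_1-\mathcal P_{\Theta_2}\Psi_2\|\le\|\Psi_1-\Psi_2\|+\|\Theta_1-\Theta_2\|.$$

*(b) For every $z\in\partial\Psi(x)$ and some $z^+\in\partial(\mathcal P_\Theta\Psi)(x)$,*
$$\Theta(z)\le\mathcal P_\Theta\Psi(x)-\Psi(x)\le\Theta(z^+).$$

*(c) Let $w(\tau,x)=\mathcal P_{\tau\Theta}\Psi(x)$ and $\tau_0>0$. Let a $C^1$ function with gradient $(a,p)$ at $(\tau_0,x_0)$ touch $w$ there, locally within $\{\tau\le\tau_0\}$. If it touches from above and $x_0>0$, then $a\le\Theta(p)$. If it touches from below, then $a\ge\Theta(p)$.*

*Parts (a) and (b) also hold when $x$ ranges over $[0,1]$.*

*Proof.* The maximum in (7) is attained because $\Theta-\Lambda$ is upper semicontinuous. We have $zx-\Lambda(z)\le\Psi(x)$, with equality for $z\in\partial\Psi(x)$. This gives $\mathcal P_0\Psi=\Psi$, and it gives (b) with $z^+$ a maximizer. A maximum of affine functions with slopes in $[0,1]$ has the shape stated in (a), and both operations in (7) are nonexpansive in the uniform norm.

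For (c), suppose first that the contact is from above, and let $z$ be a maximizer at $(\tau_0,x_0)$. The affine function $zx-\Lambda(z)+\tau\Theta(z)$ lies below $w$ and agrees with it at that point. Hence $p=z$ and $a\le\Theta(z)$.

Now suppose that the contact is from below. Since $w$ is jointly convex, the tangent plane of the test function lies below $w$ on $[0,\tau_0]\times[0,\infty)$. This forces $p\le1$. The case $p<0$ occurs only at $x_0=0$. There the plane with $p$ replaced by $0$ also lies below $w$, and $\Theta(p)=\Theta(0)$. We may therefore assume $p\in[0,1]$.

At $\tau=0$ the plane lies below $\Psi$, so
$$\Lambda(p)\le px_0+a\tau_0-w(\tau_0,x_0).$$
By (7), $w(\tau_0,x_0)\ge px_0-\Lambda(p)+\tau_0\Theta(p)$. The two inequalities give $a\ge\Theta(p)$. ∎

**Lemma A.3 (The actor equation).** *Let $\Theta$ be continuous on $[0,T]\times[0,1]$, and let $H=\Theta(t,\mu(x)+p)$. From every $\eta_0\in\mathcal X$, equation (4) has a unique solution. It stays in $\mathcal X$ and satisfies (4) almost everywhere. Its price function is strictly increasing for almost every $t$.*

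*Proof.* Uniqueness follows from Lemma A.1.

*Step 1: approximation.* Let $h=T/N$ and $\eta^h(0)=\eta_0$. For $0\le\tau\le h$, define
$$w^k(\tau)=\mathcal P_{\tau\Theta(kh,\cdot)}\bigl(\eta^h(kh)+M\bigr),\qquad \eta^h(kh+\tau)=\frac{w^k(\tau)-M}{1+\tau}.$$
Then $\eta^h+M=(w^k+\tau M)/(1+\tau)$ is convex with slopes in $[0,1]$. By Lemma A.2(b), $|\eta^h|\le\max\{\|\eta_0\|,\sup|\Theta|\}$. By Lemma A.2(a), the functions $\eta^h$ are Lipschitz uniformly in $h$. A subsequence therefore converges locally uniformly to a bounded Lipschitz $\eta$ with values in $\mathcal X$.

*Step 2: the limit is a solution.* Suppose $\eta^h-\psi$ has a local maximum at $(kh+\tau,x)$, with $0<\tau\le h$ and $x>0$. Normalize the maximum to zero and apply Lemma A.2(c) to $(1+\tau)\psi+M$. This gives
$$(1+\tau)\psi_t+\eta^h\le\Theta\bigl(kh,\mu+(1+\tau)\psi_x\bigr).$$
The reverse inequality holds at local minima with $x\ge0$.

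A local extremum of $\eta-\psi$ can be made strict by adding a quadratic to $\psi$. It is then a limit of local extrema of $\eta^h-\psi$, and letting $h\to0$ gives the inequalities of Definition 3.1. A viscosity solution satisfies its equation at interior points of differentiability (Crandall et al., 1984), hence almost everywhere by Rademacher's theorem.

*Step 3: no pooling.* Fix an interval $J\subset(0,\infty)$ with rational endpoints and a smooth nonzero $\zeta\ge0$ supported in $J$. The function $D(t)=\int\Psi(t,x)\zeta''(x)\,dx$ is Lipschitz, and it is nonnegative by convexity. For almost every $t$,
$$D'(t)=\int\bigl(\Theta(t,\beta)+M-\Psi\bigr)\zeta''\,dx.$$
Suppose $\beta$ is constant on $J$ at such a time $t\in(0,T)$. Then $D(t)=0$, while $D'(t)=\int M\zeta''>0$ because $\mu$ is strictly increasing. This contradicts $D\ge0$. There are countably many intervals $J$, so the claim follows. ∎

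**Lemma A.4 (Stationary potentials).** *For every continuous $\Theta$ on $[0,1]$, equation (4) with $H=\Theta(\mu(x)+p)$ has exactly one stationary solution $\eta[\Theta]\in\mathcal X$. It is characterized by*
$$\eta=\Theta(\beta)\ \text{ a.e.},\qquad \eta(x)\ge\Theta(z)\ \text{ for all }x\ge0,\ z\in\partial\Psi(x). \tag{8}$$
*If $\eta\in\mathcal X$ satisfies $\eta\le\Theta(\beta)$ a.e., then $\eta\le\eta[\Theta]$. If it satisfies the second condition in (8), then $\eta\ge\eta[\Theta]$. The map $\Theta\mapsto\eta[\Theta]$ preserves order and commutes with adding constants.*

*Proof.* By Lemmas A.1 and A.3, the solution maps form a semigroup on the complete metric space $\mathcal X$, and the time-$t$ map contracts by the factor $e^{-t}$. The maps commute, so they share a unique fixed point.

Let $\eta\in\mathcal X$ be independent of time. If a $C^1$ function touches the convex function $\Psi$ from above at $x>0$, then $\Psi$ is differentiable and $\beta$ is continuous at $x$. So $\eta$ is a subsolution exactly when $\eta\le\Theta(\beta)$ a.e.

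The slopes of the test functions that touch $\Psi$ from below at $x$ form the set $\partial\Psi(x)$. At $x=0$ negative slopes also occur, but there $\Theta$ equals $\Theta(0)$. So $\eta$ is a supersolution exactly when the second condition in (8) holds.

The remaining claims follow from Lemma A.1 as $t\to\infty$. ∎

**Lemma A.5 (Critic identity).** *For $\eta\in\mathcal X$ and every bounded measurable $R$,*
$$\tfrac1n\langle\beta-\mu\rangle+\langle R-\beta\rangle=\eta(0)-\langle\mu\rangle+\langle R-\eta\rangle.$$

*Proof.* Since $\beta=\mu+\eta_x$ and $1-\frac1n=\frac1\kappa$, the left-hand side is $\langle R\rangle-\langle\mu\rangle-\frac1\kappa\langle\eta_x\rangle$. Integration by parts gives $\frac1\kappa\langle\eta_x\rangle=\langle\eta\rangle-\eta(0)$. ∎

**Proof of Theorem 1.**

*Step 1: the critic equation is (5).* Suppose $\eta$ solves the actor equation. Lemma A.3 gives
$$\frac d{dt}\langle\eta\rangle=\lambda\langle\Theta_V(\beta)-\eta\rangle$$
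for almost every $t$. By Lemma A.5 with $R=\Theta_V(\beta)$, the critic equation is then equivalent to (5) for $Y=V-\gamma\langle\eta\rangle$.

*Step 2: the rest point.* By Step 1, $(\eta,V)$ is a rest point exactly when $\eta(s,\cdot)=\eta[\Theta_V(s,\cdot)]$ and $V=\mathcal TV$, where
$$\mathcal TV(s)=\eta[\Theta_V(s,\cdot)](0)-\langle\mu(s,\cdot)\rangle. \tag{9}$$
Lemma B.1 will identify this operator with the one in Theorem 2.

The Hamiltonian $\Theta_V(s,\mu(s,x)+p)$ is continuous in $s$, uniformly in $(x,p)$. By Lemma A.1 the stationary potential is continuous in $s$ in the uniform norm, so it is admissible and $\mathcal TV\in C(S)$. By Lemma A.4, $\mathcal T$ preserves order and $\mathcal T(V+c)=\mathcal TV+\delta c$ for constants $c$. It is therefore a $\delta$-contraction and has a unique fixed point.

*Step 3: part (i).* Given $V\in C([0,T]\times S)$, solve the actor equation at each state by Lemma A.3, in the clock $\int_0^t\lambda$. This clock and its inverse are jointly continuous in time and state. The transformed Hamiltonians and the initial data are therefore uniformly continuous in $s$. By Lemma A.1, $\eta$ is continuous in $(t,s)$ in the uniform norm.

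Next solve (5) from $V_0-\gamma\langle\eta_0\rangle$, and put $\widetilde V=Y+\gamma\langle\eta\rangle$. For two inputs, Lemma A.1 and (5) give
$$\|\widetilde V_1(t)-\widetilde V_2(t)\|\le C_T\int_0^t\|V_1(\tau)-V_2(\tau)\|\,d\tau.$$
Some iterate of $V\mapsto\widetilde V$ is thus a contraction, so this map has a unique fixed point. By Step 1, its fixed points are exactly the solutions on $[0,T]$. Lemma A.3 gives strict monotonicity of prices for almost every $t$.

*Step 4: part (ii).* Let $Y^*=V^*-\gamma\langle\eta^*\rangle$. By the definition of $\mathcal E$,
$$\|V-V^*\|\le(\theta+\gamma)\,\mathcal E.$$
The choice of $\theta$ gives
$$\delta(\theta+\gamma)\le1-\frac g2,\qquad\frac{1+\gamma}\theta=1-\frac g{2\theta}. \tag{10}$$
Fix a state, and let $F(t)$ be either $\sup_x|\eta-\eta^*|$ or $|Y-Y^*|/\theta$ at that state. Lemma A.1 in the first case, and (5) in the second, give
$$F(t)\le e^{-\int_{t_0}^tb}\,\mathcal E(t_0)+\int_{t_0}^tc\,b(\tau)\,e^{-\int_\tau^tb}\,\mathcal E(\tau)\,d\tau.$$
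Here $(b,c)=(\lambda,1-\frac g2)$ in the first case and $(b,c)=(\gamma\lambda,1-\frac g{2\theta})$ in the second. Since $\rho\le g/2$, both cases satisfy $cb\le b-r$ with $r=\rho\lambda_-$.

Let $K=\max_{t_0\le t\le T}e^{r(t-t_0)}\mathcal E(t)$. Inserting $\mathcal E(\tau)\le Ke^{-r(\tau-t_0)}$ and integrating gives
$$F(t)\le Ke^{-r(t-t_0)}-\bigl(K-\mathcal E(t_0)\bigr)e^{-\int_{t_0}^tb}.$$
On $[t_0,T]\times S$ the last exponential is at least some $\omega>0$. Multiply by $e^{r(t-t_0)}$ and maximize over times, states and the two choices of $F$. We obtain $K\le K-\omega(K-\mathcal E(t_0))$, so $K=\mathcal E(t_0)$, which is the claimed decay.

For $\gamma=(1-\delta)/4$ we have $g\ge(1-\delta)/2$ and $\theta\le\frac74$. Hence $\rho\ge(1-\delta)^2/28$.

*Step 5: part (iii).* The bound on $V$ was shown in Step 4. For $a>0$, convexity gives
$$\beta(x)\le\frac{\Psi(x+a)-\Psi(x)}a\le\beta^*(x+a)+\frac{2\mathcal E}a.$$
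We have $\int_0^\infty(\beta^*(x+a)-\beta^*(x))\,dx\le a$ and $\kappa\le2$. Therefore
$$\langle(\beta-\beta^*)^+\rangle\le2a+\frac{2\mathcal E}a.$$
Minimizing over $a$ gives $4\sqrt{\mathcal E}$. The negative part is bounded in the same way. ∎

## Appendix B. Proof of Theorem 2

**Lemma B.1 (Stage game).** *Let $\phi$ be continuous and $\Theta(z)=z+\phi(z)$. The price function of $\eta[\Theta]$ is strictly increasing and is a best reply to itself for every type. Every symmetric equilibrium, pure or mixed, agrees with it for almost every type. Its ex ante payoff is $\eta[\Theta](0)-\langle\mu\rangle$.*

*Proof. Step 1: the stationary solution is an equilibrium.* Let $\eta=\eta[\Theta]$. By right continuity, $\eta=\Theta(\beta)$ everywhere. If $\beta$ were constant on an interval, $\eta$ would be constant there too. Then $\mu=\beta$ on that interval, contrary to (A1). So $\beta$ is strictly increasing.

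Fix a type $x$ and define
$$\Pi(y)=e^{-y}\bigl(\eta(y)-\mu(x)\bigr)+\int_0^y\phi(\beta(y'))e^{-y'}\,dy'.$$
If $\chi(z)$ is finite, then $z\in\partial\Psi(\chi(z))$. Hence (2) and (8) give $q(z,x)\le\Pi(\chi(z))$, with equality at $z=\beta(x)$. If $\chi(z)=\infty$, then $q(z,x)=\Pi(\infty)$.

From $\eta'=\beta-\mu$ and $\eta=\beta+\phi(\beta)$ we obtain
$$\Pi'(y)=e^{-y}\bigl(\mu(x)-\mu(y)\bigr).$$
So $\Pi$ is maximal at $y=x$, and $\beta(x)$ is optimal. The ex ante payoff is $\frac1n\langle\beta-\mu\rangle+\langle\phi(\beta)\rangle$. By Lemma A.5 with $R=\eta$, it equals $\eta(0)-\langle\mu\rangle$.

*Step 2: equilibria have no atoms.* Take any symmetric equilibrium. The term $\mathbb E\,\phi(\min\{z,Z\})$ is continuous in $z$. If the price $z_0$ has positive probability, it is optimal for a set of types of positive measure, and hence for a type with $\mu(x)\ne z_0$.

If $\mu(x)<z_0$, then $z_0>0$, and a slight undercut raises the winning probability by a fixed amount at a positive margin. If $\mu(x)>z_0$, then $z_0<1$, and a slight increase lowers it by a fixed amount at a negative margin. Both deviations are profitable. So there are no atoms, and $W$ and $q$ are continuous.

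*Step 3: equilibria are pure and increasing.* Let $z$ and $z'$ be optimal for types $x<x'$. Adding the two optimality inequalities gives $W(z)\ge W(z')$. So a firm's type and the quantity $-\log W(z)$ at its price are comonotone. They also have the same law, because the price has no atoms. Hence they are equal almost surely.

The price is therefore $\beta(x)$ almost surely, where $\beta$ is the right-continuous quantile function of the price, written in the type coordinate. It is strictly increasing. By continuity of $q$, the price $\beta(x)$ is optimal for every $x$.

*Step 4: equilibria satisfy (8).* The optimal payoff $J(x)=\max_zq(z,x)$ is a convex function of the cost, with subgradient $-e^{-x}$ at $\mu(x)$. Hence
$$J(x)=J(0)-\int_0^xe^{-y}\,d\mu(y).$$
Put $\eta=\Theta(\beta)$, which is bounded. By (2) and integration by parts,
$$e^{-x}\eta(x)=J(0)+\mu(0)-\int_0^x\bigl(\mu+\phi(\beta)\bigr)e^{-y}\,dy.$$
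So $\eta$ is locally Lipschitz, with $\eta'=\eta-\mu-\phi(\beta)=\beta-\mu$. Thus $\eta\in\mathcal X$.

Every $z\in\partial\Psi(x)$ has $\chi(z)=x$. For such $z$, the inequality $q(z,x)\le q(\beta(x),x)$ reads $\Theta(z)\le\eta(x)$. Lemma A.4 now gives $\eta=\eta[\Theta]$. ∎

**Proof of Theorem 2.** *(a)* By Lemma B.1, the equilibrium payoff is the operator (9). Its properties were shown in Step 2 of the proof of Theorem 1.

*(b)* Against $\beta^*$, a firm faces a discounted decision problem with bounded rewards. By Lemma B.1, $V^*$ solves its Bellman equation and $\beta^*$ attains the maximum. Summing the Bellman inequality along any strategy shows that no deviation is profitable.

Now take a continuous symmetric public equilibrium. Let $\Delta$ be the supremum of $|U(\mathbf h)-V^*(s)|$ over all histories, where $s$ is the last state of $\mathbf h$. It is finite because payoffs are bounded. Types are independent over time, so play after $\mathbf h$ is a symmetric equilibrium of the stage game with continuation value $\phi_{\mathbf h}$. Lemmas B.1 and A.4 give
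$$|U(\mathbf h)-V^*(s)|\le\|\phi_{\mathbf h}-\phi_{V^*}(s,\cdot)\|\le\delta\Delta.$$
Hence $\Delta=0$. Then $\phi_{\mathbf h}=\phi_{V^*}(s,\cdot)$, and Lemma B.1 identifies the prices.

*(c)* Let $t_m\to\infty$ and $s_m\to s$. The convex functions $\Psi(t_m,s_m,\cdot)$ converge locally uniformly to $\Psi^*(s,\cdot)$, so the prices converge almost everywhere. The limiting price distribution has no atoms. The distribution functions, and hence the winning probabilities, therefore converge uniformly.

It follows that the stage payoffs against $\beta(t_m,s_m,\cdot)$, computed with the critic $V^*$, converge uniformly in $(z,x)$. So the ex ante payoff from conforming and the best ex ante payoff from deviating both converge to $V^*(s)$.

By compactness of $S$, both payoffs at time $t$ are within some $\omega(t)\to0$ of $V^*$ at every state. Summing over periods, conforming earns at least $V^*-\omega(t)/(1-\delta)$ in the dynamic game, and every deviation earns at most $V^*+\omega(t)/(1-\delta)$. ∎

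## Appendix C. Proofs for Section 5

**Proof of Corollary 1.** *(a)* We have $\beta^N_x=\beta^N-\mu$. So $\eta=\beta^N+\delta V^N$ satisfies (8) for $\Theta(z)=z+\delta V^N$, and the critic's target equals $V^N$. This pair is therefore the rest point.

*(b)* For $0\le j\le k$, let $\operatorname{osc}_j$ denote the largest uniform difference of a function between two states that differ only in their $j$ oldest signals. Then $\operatorname{osc}_0V=0$.

Let $j\ge1$. After the same new signal, two such states differ only in their $j-1$ oldest signals. Hence
$$\operatorname{osc}_j\Theta_V\le\operatorname{osc}_{j-1}V.$$
Suppose $\operatorname{osc}_{j-1}V=O(e^{-rt})$. Since $r<1$, Lemma A.1 gives $\operatorname{osc}_j\eta=O(e^{-rt})$. Since $r<\gamma$, equation (5) gives the same bound for $Y$, and hence for $V$.

By induction, the oscillation of $V$ over all states is $O(e^{-rt})$. Thus $\Theta_V=\Theta_{V^*}+c(t)+O(e^{-rt})$ for a continuous scalar function $c$. Lemma A.1, applied in both directions, gives $\eta=\eta^*+\tilde c(t)+O(e^{-rt})$ for another scalar function $\tilde c$. Step 5 of the proof of Theorem 1 is unaffected by additive constants and gives the claim. ∎

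**Proof of Theorem 3.**

*Step 1: conservation form.* Put $X=1-e^{-x}$, $y=\beta-\beta^N$, $v=V-V^N$ and
$$R=(1-X)\,y+\Phi(\beta)-\delta V^N.$$
Since $\beta^N_x=\beta^N-\mu$ and $\partial_X=e^x\partial_x$, the system (6) becomes
$$y_t=R_X,\qquad v_t=\gamma(\mathbb ER-v).$$
Moreover $|y|\le1$ and $|R|\le1-X+\delta\|v(t)\|$.

*Step 2: the payoff identity.* Let $G$ be the distribution function of $X$. It is absolutely continuous, because $Q'<0$ on $(0,1)$. Let $G_a$ be the uniform distribution function on $[1-a,1]$. The difference $G-G_a$ is absolutely continuous and vanishes at $0$ and $1$. Since $y$ and $R$ are bounded, it is a valid test function, and
$$\frac d{dt}\int_0^1(G-G_a)\,y\,dX=-\mathbb ER+\frac1a\int_{1-a}^1R\,dX.$$
Integrate in time and let $a\to0$. At each state, $B=\int_0^1Gy\,dX$ is then locally Lipschitz in $t$, and
$$|B|\le1,\qquad|B_t+\mathbb ER|\le\delta\|v\|\quad\text{a.e.}$$

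*Step 3: the critic converges.* Put $Y=v+\gamma B$. Then
$$Y_t+\gamma Y=\gamma(B_t+\mathbb ER)+(\gamma^2+\gamma')B,$$
and so $|Y_t+\gamma Y|\le\gamma\delta\|Y\|+2\gamma^2+|\gamma'|$. With $\Gamma(t)=\int_0^t\gamma$, Grönwall's inequality for $e^\Gamma\|Y\|$ gives
$$\|Y(t)\|\le e^{-(1-\delta)\Gamma(t)}\|Y(0)\|+\int_0^te^{-(1-\delta)(\Gamma(t)-\Gamma(\tau))}\bigl(2\gamma^2+|\gamma'|\bigr)\,d\tau.$$
This tends to zero because $\Gamma\to\infty$, $\gamma\to0$ and $\gamma'$ is integrable. Hence $\|v(t)\|\to0$.

*Step 4: prices converge.* In the coordinate $x$,
$$y_t=y_x-y+e^x\partial_x\bigl(\Phi(\beta)-\delta V^N\bigr).$$
Let $\psi\in C_c^\infty(0,\infty)$. Test this equation over $\tau\in[t-T,t]$ with $e^{-(t-\tau)}\psi(x-t+\tau)$. The transport and damping terms cancel, and
$$\Bigl|\int y(t,s,x)\psi(x)\,dx\Bigr|\le e^{-T}\int|\psi|+C_{T,\psi}\sup_{\tau\ge t-T}\|v(\tau)\|.$$
Letting $t\to\infty$ and then $T\to\infty$ shows that the integral tends to zero uniformly in $s$.

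Now take $\psi$ to be a probability density supported just to the left or just to the right of $x>0$. Monotonicity of $\beta$ and continuity of $\beta^N$ give $\beta(t,s,x)\to\beta^N(x)$ uniformly in $s$.

*Step 5: existence for finite $S$.* Fix a step $h$ with $h\gamma(0)\le1$. In round $k$, compute $\Phi^k$ from $(\beta^k,V^k)$ and take an Euler step for $V$. Let $I^k(X)=\int_0^X\beta^k$, and let $\tilde\beta^k$ be the derivative of $\mathcal P_{h\Phi^k}I^k$ on $X\in[0,1]$. By Lemma A.2(b),
$$\tilde\beta^k-\beta^k=h\,\partial_XD^k,\qquad\Phi^k(\beta^k)\le D^k\le\Phi^k(\tilde\beta^k)\quad\text{a.e.},$$
where $D^k=(\mathcal P_{h\Phi^k}I^k-I^k)/h$. Then solve $\beta_t=\beta_x-(\beta-\mu)$ for time $h$:
$$\beta^{k+1}(x)=e^{-h}\tilde\beta^k(x+h)+\int_0^he^{-\tau}\mu(x+\tau)\,d\tau.$$

Both moves keep prices weakly increasing and in $[0,1]$. The critics are bounded by $\max\{\|V^0\|,1/(1-\delta)\}$. Each move changes the primitives and the critics by $O(h)$ uniformly. By the Arzelà–Ascoli theorem, they converge uniformly on bounded time intervals along a sequence $h\to0$.

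By convexity, $\beta^k$ and $\tilde\beta^k$ converge almost everywhere to the same price function $\beta(t)$ when $kh\to t$, and this limit is continuous in $t$ in $L^1_{\rm loc}$. The finitely many transition probabilities are uniformly continuous in the prices, so $\Phi^k\to\Phi(t)$ uniformly in $z$. Hence $D^k\to\Phi(\beta)$ boundedly and almost everywhere. Summing the increments against smooth test functions and passing to the limit gives (6). ∎

## Appendix D. Proof of Theorem 4

*Idea.* One round is a contraction in the norm that defines $\mathcal E$. Its fixed point is a stationary supersolution before the ironing step and almost a subsolution after it, which bounds the bias.

*Step 1: admissibility.* The actor update is
$$\eta^{k+1}=\frac{\mathcal P_{h\Theta^k}\Psi^k-M}{1+h}, \tag{11}$$
which lies in $\mathcal X_s$ as in Lemma A.3. By Lemma A.2(c), the function $e^{-\tau}(\mathcal P_{\tau\Theta^k}\Psi^k-M)$ solves (4) on $[0,h]$ with the Hamiltonian $e^{-\tau}\Theta^k(s,\mu(s,x)+e^\tau p)$. Lemma A.1 then gives continuity in $s$ in the uniform norm. So $\eta^{k+1}$ is admissible and $V^{k+1}$ is continuous.

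*Step 2: contraction.* By Lemma A.5, $Y^k=V^k-\gamma\langle\eta^k\rangle$ satisfies
$$Y^{k+1}=(1-\gamma\alpha)Y^k+\gamma\alpha\bigl(\eta^k(0)-\langle\mu\rangle-\gamma\langle\eta^k\rangle\bigr). \tag{12}$$
Give pairs $(\eta,V)$ the complete metric
$$d=\max\bigl\{\|\eta_1-\eta_2\|,\ \|Y_1-Y_2\|/\theta\bigr\}.$$
Apply one round to two pairs at distance $d$, with an error of size at most $\xi$ in one of them. By (10), (11), (12) and Lemma A.2(a), the new distance is at most
$$\max\bigl\{(1-\alpha g/2)\,d+\alpha\xi,\ (1-\alpha\rho)\,d\bigr\}.$$
Since $\rho\le g/2$, the round without errors is a contraction and has a unique fixed point $(\hat\eta,\hat V)$. By induction, the distance $d_k$ of the iterates from this point satisfies
$$d_k\le(1-\alpha\rho)^kd_0+\frac{2\xi}g. \tag{13}$$

*Step 3: the bias.* Put $\hat\Theta=\Theta_{\hat V}$. At the fixed point, $\hat R=\hat\eta$ and $\hat V=\hat\eta(0)-\langle\mu\rangle$. By Lemma A.2(b), $\min\hat\Theta\le\hat\eta\le\max\hat\Theta$ at each state. Hence $\|\hat V\|\le1/(1-\delta)$ and
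$$\max\hat\Theta-\min\hat\Theta\le\frac2{1-\delta}.$$

The lower bound in Lemma A.2(b) is the second condition in (8). By Lemma A.4, $\hat\eta\ge\eta[\hat\Theta]$.

The function $(1+h)\hat\eta=\mathcal P_{h\hat\Theta}\hat\Psi-M$ also lies in $\mathcal X_s$. Let $\beta^+$ be its price function. The upper bound in Lemma A.2(b) gives
$$(1+h)\hat\eta\le\hat\Theta(\beta^+)+h\max\hat\Theta\quad\text{a.e.}$$
By Lemma A.4, $(1+h)\hat\eta\le\eta[\hat\Theta]+h\max\hat\Theta$. Together with $\hat\eta\ge\min\hat\Theta$, this yields
$$0\le\hat\eta-\eta[\hat\Theta]\le\frac{2h}{1-\delta}.$$

In particular $\|\hat V-\mathcal T\hat V\|\le2h/(1-\delta)$. Since $\mathcal T$ is a $\delta$-contraction,
$$\|\hat V-V^*\|\le\frac{2h}{(1-\delta)^2},\qquad\|\hat\eta-\eta^*\|\le\frac{2h}{1-\delta}+\delta\|\hat V-V^*\|\le\frac{2h}{(1-\delta)^2}.$$
As $\theta\ge1+\gamma$, the fixed point is within distance $2h/(1-\delta)^2$ of the rest point. Applying the triangle inequality on both sides of (13) proves the theorem. ∎
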